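# On smaller solution-containing ellipsoids and the best bounds obtainable from projections in linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a linear program with $m$ equations and $n$ variables, and a strictly feasible primal–dual pair with duality gap $\Delta$. Solution-containing ellipsoids are constructed inside those of Litvinchev. If the optimal pair is unique and the scaling matrix has bounded condition number, the ratio of the sizes is $O(\Delta^2)$. For $4\le m\le n-4$ we also find the best lower bound on an optimal variable that follows from the three projections in Litvinchev's criterion, and compute it in $O(n)$ further operations. For a unique optimal pair and either standard scaling its error is $O(\Delta^2)$, without any centrality assumption. Neither exponent can be raised in general using the same data.

*Keywords:* Linear programming; Interior point methods; Containing ellipsoids; Basis identification

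## 1. Introduction

An interior point method does not reach the optimal set, but its iterates can certify that certain variables are positive there. Todd [13], Ye [17] and Ye and Todd [19] obtained such certificates from ellipsoids that contain the optimal set and are attached to particular algorithms. Choi and Goldfarb [1] built ellipsoids from an arbitrary feasible pair. Litvinchev [6] (see also [7]) made them smaller by enclosing the optimal set in a simplex, and derived a closed-form lower bound on each optimal variable from three projections. On the central path his primal ellipsoid is smaller than that of [1] by the factor $\sqrt{(n-1)/(n+1)}$.

Related work includes safe screening, which uses containing regions in the same way [2,4], and indicators, which become correct near the optimum [3,12]. Termination procedures [9,16] find exact solutions by solving further linear systems. Our question is how much can be certified from the projections themselves.

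In this paper we improve both the ellipsoids and the bound of [6].

- **Ellipsoids.** We contract the ellipsoids by a computable factor $\theta\le1$. For a unique optimal pair and scalings of bounded condition number, $\theta=O(\Delta^2)$. For any program, on the central path and with the standard scalings, $\theta\le k/n+O(\Delta)$. Here $k$ counts the variables and dual slacks that vary over the optimal set.
- **The best bound.** For every scaling and $4\le m\le n-4$, we find the largest lower bound that any valid rule can deduce from the three projections. It is the value of a nonconvex problem, which we solve in linear time. It is strictly larger than the bound of [6] outside three exceptional cases.
- **Accuracy.** For a unique optimal pair and the standard scalings, the new bound has error $O(\Delta^2)$. Under two mild conditions, the bound of [6] has error at least of order $\Delta$ for every scaling. With the primal–dual scaling and in a wide neighborhood of the central path, the estimate $O(\Delta^2)$ extends to any program and any variable that is constant on the optimal set.

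Section 2 fixes the notation and lists the known results that we use. Section 3 studies the localizations defined by the projections. The ellipsoids are constructed in Section 4 and the criterion in Section 5. The Appendix contains the sharpness examples.

## 2. Definitions and notation

We study the programs

$$
\min\{c^Tx\mid Ax=b,\ x\ge0\},\qquad \max\{b^Ty\mid A^Ty+z=c,\ z\ge0\},\tag{1}
$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and $0<m<n$. A feasible pair $(\bar x,\bar z)>0$ is given. Put $\omega_j=\bar x_j\bar z_j$, $\Delta=\sum_j\omega_j$, $\bar X=\operatorname{diag}(\bar x)$ and $\bar Z=\operatorname{diag}(\bar z)$. The vector of ones is $e$ and the unit vectors are $e_j$.

Let $F^*$ be the set of optimal pairs $(x,z)$. As in [6], a compact superset of $F^*$ is called a *localization*. Optimal pairs satisfy $x^Tz=0$ and $(x-\bar x)^T(z-\bar z)=0$, so one localization is the simplex

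$$
\Sigma=\{(x,z)\ge0\mid \bar z^Tx+\bar x^Tz=\Delta\}.
$$

Let $S=\operatorname{diag}(s_j)$ be a positive scaling matrix with extreme entries $s_{\min}$ and $s_{\max}$. The *standard scalings* are $I$ and the primal–dual scaling $S_0=(\bar X\bar Z)^{-1/2}$. Write

$$
G=S\bar Z,\qquad H=S\bar X,\qquad \|(x,z)\|_S^2=\|Gx\|^2+\|Hz\|^2 .
$$

The primal–dual ellipsoid of [6, Proposition 2] is

$$
E=\{(x,z)\mid \|(x-\bar x,z-\bar z)\|_S\le\delta\},\qquad
\delta^2=2\sum_js_j^2\omega_j^2+\Delta\max_js_j^2(\Delta-2\omega_j).\tag{2}
$$

It contains $\Sigma$, and $\delta$ is called its *size*. The primal and dual ellipsoids $E_p,E_d$ of [6] are given by $\|G(x-\bar x)\|\le\varepsilon$ and $\|H(z-\bar z)\|\le\varepsilon$, where $\varepsilon^2=\delta^2-\sum_js_j^2\omega_j^2$. They contain the projections of $\Sigma$ on the $x$- and $z$-spaces. The main result of [6], its Proposition 3, is a formula for

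$$
\begin{aligned}
x_i^-=\min\{x_i\mid{}& Ax=b,\ z-c\in\operatorname{im}A^T,\ (x,z)\in E,\\
&\bar z^Tx+\bar x^Tz=\Delta,\ \bar z^Tx\le\Delta,\ \bar x^Tz\le\Delta\}.
\end{aligned}\tag{3}
$$

Let $P$ and $Q$ be the orthogonal projectors onto $G(\ker A)$ and $H(\operatorname{im}A^T)$, and let $\tilde e=S^{-1}e=G^{-1}\bar z=H^{-1}\bar x$. The matrix $A$ enters that formula only through the *three projections*

$$
P\tilde e,\qquad Q\tilde e,\qquad Pe_i.\tag{4}
$$

For $S=S_0$ we have $H=G^{-1}$ and $Q=I-P$. The words "by symmetry" refer to the exchange of $x,G,P,\ker A$ with $z,H,Q,\operatorname{im}A^T$.

In asymptotic statements the program (1) is fixed and $\Delta\le1$. Constants may depend on $(A,b,c)$ and on the parameters $\gamma,\kappa$ introduced below, but not on $(\bar x,\bar z)$ or $S$.

Fix a strictly complementary optimal pair $(x^*,z^*)$, and let $B$ and $N$ be the supports of $x^*$ and $z^*$. Then $F^*$ consists of the feasible pairs with $x_N=0$ and $z_B=0$. Since $(x^*,z^*)\in\Sigma$, we have $\bar x_N=O(\Delta)$ and $\bar z_B=O(\Delta)$. Hoffman's theorem [5] bounds the distance to a fixed nonempty polyhedron by a constant times the violation of its constraints. Hence there is $(x^\circ,z^\circ)\in F^*$ with

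$$
\|x^\circ-\bar x\|+\|z^\circ-\bar z\|=O(\Delta).\tag{5}
$$

In particular $(\bar x,\bar z)=O(1)$. We sometimes assume that, for a fixed $\gamma>0$,

$$
\bar x_j\ge\gamma\quad(j\in B),\qquad \bar z_j\ge\gamma\quad(j\in N).\tag{6}
$$

If $F^*$ is a single point, (5) shows that (6) holds for all pairs with small $\Delta$. For any program, (6) holds in each wide neighborhood $\min_j\omega_j\ge\eta\Delta/n$, with $\eta>0$ fixed. Indeed, $\bar z_jx_j^*\le\Delta$ gives $\bar x_j\ge\eta x_j^*/n$, and symmetrically for $\bar z_j$.

We need two more known results.

**Bounded projections** (Stewart [11], Todd [14]). Let $L$ be a fixed subspace and let $P_W$ be the orthogonal projector onto $WL$. Then $\|W^{-1}P_WW\|$ is bounded over all positive diagonal matrices $W$.

**Fixed dimension** (Megiddo [8]). A linear program with a fixed number of variables and $n$ inequalities can be solved in $O(n)$ arithmetic operations and comparisons.

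By duality, $O(n)$ operations also give the optimal value over a polytope in standard form with a fixed number $r$ of equations. An optimal vertex is found at the same order of cost. Split the columns into $r+1$ nearly equal groups, delete a group whose removal preserves the value, and repeat until a bounded number of columns remain.

## 3. Localizations defined by projections

Each projection reveals one vector of $\ker A$ and one of $\operatorname{im}A^T$. Put

$$
T=GPG^{-1},\qquad \hat z=GP\tilde e=T\bar z,\qquad \hat x=HQ\tilde e,
$$

and define

$$
\begin{aligned}
U&=\operatorname{span}\{G^{-1}P\tilde e,\ H(I-Q)\tilde e\},& U_i&=U+\operatorname{span}\{G^{-1}Pe_i\},\\
V&=\operatorname{span}\{G(I-P)\tilde e,\ H^{-1}Q\tilde e\},& V_i&=V+\operatorname{span}\{G(I-P)e_i\}.
\end{aligned}
$$

Then $U_i\subseteq\ker A$ and $V_i\subseteq\operatorname{im}A^T$. Note that $\bar x-\hat x\in U$, $\bar z-\hat z\in V$ and $e_i-Te_i\in V_i$. Let

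$$
\begin{aligned}
\Omega&=\{(x,z)\in\Sigma\mid x-\bar x\perp V,\ z-\bar z\perp U\},\\
\Omega_i&=\{(x,z)\in\Sigma\mid x-\bar x\perp V_i,\ z-\bar z\perp U_i\},\\
K_i&=\{(x,z)\in\Omega_i\mid x^Tz=0\}.
\end{aligned}
$$

The equations in $\Omega$ and $\Omega_i$ are aggregated constraints, a classical device (see [20]). The set $K_i$ also retains complementarity.

Call a program of the form (1) *compatible* if it has the same $m$ and $n$, has $(\bar x,\bar z)$ as a feasible pair, and gives the same vectors (4) for the same $S$. Comparing all instances that share the given data is the standard viewpoint of information-based complexity [15].

**Proposition 1.** *We have $F^*\subseteq K_i\subseteq\Omega_i\subseteq\Omega$. If $4\le m\le n-4$, then $K_i$ is the union of the optimal sets of all compatible programs.*

**Proof.** Feasible pairs satisfy $x-\bar x\in\ker A$ and $z-\bar z\in\operatorname{im}A^T$. This gives the inclusions, for every compatible program.

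Conversely, let $(x,z)\in K_i$. Then $(x-\bar x)^T(z-\bar z)=0-\Delta+\Delta=0$. Hence the spaces

$$
U'=U_i+\operatorname{span}\{x-\bar x\},\qquad V'=V_i+\operatorname{span}\{z-\bar z\}
$$

are orthogonal, and each has dimension at most 4. Choose an $m$-dimensional space between $V'$ and $(U')^\perp$, and let the rows of $A'$ be a basis of it. Put $b'=A'\bar x$ and $c'=\bar z$.

Both $(\bar x,\bar z)$ and $(x,z)$ are feasible for the new program. The latter pair is complementary, so it is optimal. Moreover,

$$
P\tilde e\in G(\ker A'),\qquad (I-P)\tilde e\in G^{-1}(\operatorname{im}A'^T)=(G\ker A')^\perp .
$$

Thus the first projection in (4) is unchanged. The same argument applies to the other two. $\square$

To estimate the localizations, put

$$
\tau=\frac{\max_js_j^2\omega_j}{s_{\min}^2}.
$$

We always have $\Delta/n\le\tau\le(s_{\max}/s_{\min})^2\Delta$. For both standard scalings $\tau=\max_j\omega_j\le\Delta$, however far the pair is from the central path. Part (b) below rests on the mechanism that makes predictor steps converge quadratically [18].

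**Proposition 2.** *Assume (6).*

*(a) Let $q=\bar z$, or let $q=e_i$ where $x_i$ is constant on $F^*$. Then $\|Tq\|=O(1)$, and for $j\in B$*

$$
(Tq)_j=O(s_j^2\bar z_j^2/s_{\min}^2)=O(\tau\bar z_j).
$$

*(b) Suppose that $S=S_0$ or that $F^*$ is a single point. If $\tau$ is sufficiently small, then uniformly over $(x,z)\in\Omega$*

$$
\bar z_N^Tx_N+\bar x_B^Tz_B=O(\tau\Delta).
$$

**Proof.** (a) There is a fixed vector $g$ with $g_B=0$ and $q-g\in\operatorname{im}A^T$. For $q=\bar z$ take $g=z^*$. For $q=e_i$, observe that $x^*\pm td$ is optimal for small $t$ whenever $Ad=0$ and $d_N=0$. Thus $e_i$ is orthogonal to all such $d$, which gives $g$.

Since $TA^T=0$, we have

$$
Tq=Tg=G^2T^TG^{-2}g .
$$

The bounded-projection theorem gives $\|T\|=\|G^{-1}PG\|=O(1)$. By (6), $\|G^{-2}g\|=O(s_{\min}^{-2})$. Finally, $s_j^2\bar z_j/s_{\min}^2\le\tau/\bar x_j\le\tau/\gamma$ for $j\in B$. This proves (a).

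(b) By (a) and symmetry,

$$
\hat z_j=O(\tau\bar z_j)\quad(j\in B),\qquad \hat x_j=O(\tau\bar x_j)\quad(j\in N).\tag{7}
$$

We claim that for small $\tau$

$$
\hat z_j\ge\bar z_j/2\quad(j\in N),\qquad \hat x_j\ge\bar x_j/2\quad(j\in B).\tag{8}
$$

If $S=S_0$, then $P+Q=I$ gives $\hat z_j/\bar z_j+\hat x_j/\bar x_j=1$, and (8) follows from (7).

If $F^*$ is a single point, no nonzero vector of $\operatorname{im}A^T$ vanishes on $B$, since a small multiple of it could be added to $z^*$. The vector $\bar z-\hat z$ lies in $\operatorname{im}A^T$, and its $B$-part is $O(\Delta)$ by (7). Hence the whole vector is $O(\Delta)$. Now (6), the inequality $\Delta\le n\tau$ and symmetry give (8).

Let $(x,z)\in\Omega$. Since $(x^*,z^*)\in\Omega$ as well, we have

$$
\bar z^T(x-x^*)+\bar x^T(z-z^*)=0,\qquad (\bar z-\hat z)^T(x-x^*)=0,\qquad (\bar x-\hat x)^T(z-z^*)=0 .
$$

Therefore $\hat z^T(x-x^*)+\hat x^T(z-z^*)=0$, that is,

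$$
\hat z_N^Tx_N+\hat x_B^Tz_B=\hat z_B^T(x^*-x)_B+\hat x_N^T(z^*-z)_N .
$$

Both pairs lie in $\Sigma$, so the right side is $O(\tau\Delta)$ by (7). By (8), the left side is at least half the quantity to be estimated. $\square$

## 4. Contracted solution-containing ellipsoids

We first derive lower bounds on all variables at once, and then use them to contract $\Sigma$. The construction uses the diagonals of the projectors, which Tapia and Zhang [12] proposed as indicators. Define

$$
\rho=\max_{(x,z)\in\Omega}\ \sum_js_j\Bigl(\sqrt{P_{jj}}\,\bar z_jx_j+\sqrt{Q_{jj}}\,\bar x_jz_j\Bigr).\tag{9}
$$

This is a linear program with at most five equations, and $\rho\le s_{\max}\Delta$. Put

$$
x^c=\bar x-G^{-1}PG\bar x,\qquad z^c=\bar z-H^{-1}QH\bar z .
$$

Let $(x,z)\in F^*$. Then $G(x-x^c)=PGx$. Since $\|Pe_j\|=\sqrt{P_{jj}}$ and $x\ge0$, the triangle inequality gives $\|PGx\|\le\rho$. From $(PGx)_j=(Pe_j)^TPGx$ and symmetry we obtain

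$$
|x_j-x_j^c|\le\frac{\rho\sqrt{P_{jj}}}{s_j\bar z_j},\qquad |z_j-z_j^c|\le\frac{\rho\sqrt{Q_{jj}}}{s_j\bar x_j}.\tag{10}
$$

Accordingly, let

$$
\underline x_j=\max\Bigl\{0,\ x_j^c-\frac{\rho\sqrt{P_{jj}}}{s_j\bar z_j}\Bigr\},\qquad
\underline z_j=\max\Bigl\{0,\ z_j^c-\frac{\rho\sqrt{Q_{jj}}}{s_j\bar x_j}\Bigr\},
$$

$$
\theta=1-\frac{\bar z^T\underline x+\bar x^T\underline z}{\Delta}.
$$

Given $P\tilde e$, $Q\tilde e$, $PG\bar x$, $QH\bar z$ and the two diagonals, this takes $O(n)$ operations, including square roots. For $S=S_0$ the input reduces to $P\tilde e$ and the diagonal of $P$. These are the numbers already needed to evaluate the bound of [6] for all $i$.

Let $J$ be the set of indices $j$ for which $x_j$ or $z_j$ is not constant on $F^*$.

**Proposition 3.** *(a) For every $S$ and every strictly feasible pair, $0\le\theta\le1$ and*

$$
F^*\subseteq(\underline x,\underline z)+\theta E\subseteq E .
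$$

*The middle set is an ellipsoid of size $\theta\delta$. Likewise, $\underline x+\theta E_p\subseteq E_p$ and $\underline z+\theta E_d\subseteq E_d$ contain all optimal $x$ and all optimal $z$, respectively.*

*(b) If $s_{\max}/s_{\min}\le\kappa$ for a fixed $\kappa$, and (6) holds, then*

$$
\theta\le\frac1\Delta\sum_{j\in J}\omega_j+O(\Delta).
$$

*(c) If $s_{\max}/s_{\min}\le\kappa$ and $F^*$ is a single point, then for all strictly feasible pairs with sufficiently small $\Delta$*

$$
\theta=O(\Delta^2),\qquad \|x^*-\underline x\|+\|z^*-\underline z\|=O(\Delta^2).
$$

**Proof.** (a) By (10), every $(x,z)\in F^*$ satisfies $(x,z)\ge(\underline x,\underline z)\ge0$. It also satisfies

$$
\bar z^T(x-\underline x)+\bar x^T(z-\underline z)=\theta\Delta.\tag{11}
$$

Hence $0\le\theta\le1$ and $F^*\subseteq(\underline x,\underline z)+\theta\Sigma$. Also $(\underline x,\underline z)\in(1-\theta)\Sigma$. Both inclusions follow because $E$ is convex and contains $\Sigma$. Projecting $\Sigma$ on the $x$- and $z$-spaces gives the statements about $E_p$ and $E_d$.

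(b) Let $j\in B\setminus J$. Since $P_{jj}=(Te_j)_j$, Proposition 2(a) and (10) give

$$
\sqrt{P_{jj}}=O(s_j\bar z_j/s_{\min})=O(\Delta),\qquad
0\le x_j^\circ-\underline x_j\le\frac{2\rho\sqrt{P_{jj}}}{s_j\bar z_j}=O(\rho/s_{\min}).\tag{12}
$$

Evaluate (11) at $(x^\circ,z^\circ)$ and consider the terms $\bar z_j(x_j^\circ-\underline x_j)$.

- For $j\in N$ the term is zero.
- For $j\in B\cap J$ it is at most $\bar z_jx_j^\circ=\omega_j+O(\Delta^2)$, by (5).
- For $j\in B\setminus J$ it is $O(\Delta\rho/s_{\min})=O(\Delta^2)$, by (12).

The dual terms are symmetric. Summing and dividing by $\Delta$ proves (b).

(c) Now $J=\emptyset$, condition (6) holds, and $\tau\le\kappa^2\Delta$. By (12) and symmetry, the terms of (9) that contain $x_B$ or $z_N$ sum to $O(s_{\max}\Delta^2)$. By Proposition 2(b), so do the remaining terms. Thus $\rho=O(s_{\max}\Delta^2)$.

It follows from (12) that $x^*_B-\underline x_B=O(\Delta^2)$, while $x_N^*=\underline x_N=0$. The symmetric statements hold for $z$. Since $\bar z_B$ and $\bar x_N$ are $O(\Delta)$, equation (11) gives $\theta\Delta=O(\Delta^3)$. $\square$

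For $S=I$ the ellipsoids of [1,6] have size of order $\Delta$. When the optimal pair is unique, part (c) reduces this to $O(\Delta^3)$ with no centrality assumption. For $S=S_0$, a bound $\kappa$ is available in every wide neighborhood. Proposition A1 shows that the exponent in $\theta=O(\Delta^2)$ cannot be raised using the same input.

On the central path, part (b) reads $\theta\le|J|/n+O(\Delta)$. This is nearly sharp. Minimize $x_{k+1}+\dots+x_n$ subject to $x_1+\dots+x_k=k$ and $x\ge0$, where $2\le k<n$. Then $|J|=k$. Take $S=I$ and the central pair with all $\omega_j=\mu$, so that $\delta=n\mu$. The scaled optimal vertices $\mu ke_j$, $j\le k$, form a regular simplex of circumradius $\mu\sqrt{k(k-1)}$. Hence no contraction factor below $\sqrt{k(k-1)}/n$ is possible.

## 5. The best criterion for identifying basic variables

We return to a single index $i$ and the data (4). Define

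$$
\lambda_i=\min\{x_i\mid(x,z)\in K_i\},\qquad \nu_i=\min\{x_i\mid(x,z)\in\Omega_i\}.
$$

Proposition 1 gives the following criterion: *if $\lambda_i>0$, then $x_i>0$ and $z_i=0$ in every optimal pair.*

A *valid rule* is any function of $m,n,i,\bar x,\bar z,S$ and the vectors (4) whose value is at most $x_i$ at every optimal solution of every compatible program. The formula for $x_i^-$ is one such rule. The search in part (b) below is the bounded search tree used for representative sets (see Monien [10]).

**Proposition 4.** *Let $S$ and the strictly feasible pair be arbitrary.*

*(a) The bound $\lambda_i$ is a valid rule. If $4\le m\le n-4$, no valid rule gives a larger value.*

*(b) Given the vectors (4), $\lambda_i$ can be computed exactly in $O(n)$ arithmetic operations and comparisons.*

*(c) We have $x_i^-\le\nu_i\le\lambda_i$. The first inequality is strict unless $b=0$, or $c\in\operatorname{im}A^T$, or $e_i\in\operatorname{im}A^T+\operatorname{span}\{c\}$.*

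**Proof.** (a) This follows from Proposition 1, since a minimizer over $K_i$ is optimal for some compatible program.

(b) We build a tree whose nodes are index sets $C$, with root $C=\emptyset$. At the node $C$ consider the polytope

$$
Z_C=\{z\ge0\mid z-\bar z\perp U_i,\ \bar x^Tz\le\Delta,\ z_C=0\}.
$$

If it is empty, the node is a leaf with value $+\infty$. Otherwise find vertices $z^-$ and $z^+$ that minimize and maximize $\bar x^Tz$ on $Z_C$. Each has at most four positive entries. Let $D$ be the union of their supports. The value of the node is the minimum of $x_i$ on

$$
X_C=\{x\ge0\mid x-\bar x\perp V_i,\ x_D=0,\ \bar x^Tz^-\le\Delta-\bar z^Tx\le\bar x^Tz^+\},
$$

or $+\infty$ if this set is empty. If $|C|<4$, the children of the node are the sets $C\cup\{j\}$ with $j\in D$.

There are at most $1+8+\dots+8^4$ nodes. Each requires at most three linear programs with at most five equations, so the total work is $O(n)$. We show that the least node value is $\lambda_i$.

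Let $x\in X_C$. Some $z$ on the segment $[z^-,z^+]$ satisfies $\bar x^Tz=\Delta-\bar z^Tx$. Its support lies in $D$, so $(x,z)\in K_i$. Thus every node value is at least $\lambda_i$.

Conversely, let $(x,z)\in K_i$ attain $\lambda_i$. Keeping $z$ fixed, we may take $x$ to be a vertex of the polytope $\{x'\mid(x',z)\in K_i\}$. Then $x$ has at most four positive entries. Among the nodes contained in $\operatorname{supp}x$, choose $C$ of largest cardinality. Complementarity gives $z\in Z_C$.

Suppose that some $j\in D$ belongs to $\operatorname{supp}x$. Since $D\cap C=\emptyset$, we have $|C|<4$, so $C\cup\{j\}$ is a larger node contained in $\operatorname{supp}x$. This contradiction shows that $x_D=0$. Hence $x\in X_C$, and the value of $C$ is at most $\lambda_i$.

(c) Clearly $\nu_i\le\lambda_i$. Let $(x,z)\in\Omega_i$ attain $\nu_i$, and put

$$
\check x=\bar x+G^{-1}PG(x-\bar x),\qquad \check z=\bar z+H^{-1}QH(z-\bar z).
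$$

Then $A\check x=b$ and $\check z-c\in\operatorname{im}A^T$. The vector $x-\bar x$ is orthogonal to $G(I-P)\tilde e$ and $G(I-P)e_i$, and $z-\bar z$ is orthogonal to $H(I-Q)\tilde e$. These three relations give

$$
\bar z^T\check x=\bar z^Tx,\qquad \check x_i=x_i,\qquad \bar x^T\check z=\bar x^Tz .
$$

Since $P$ and $Q$ are orthogonal projectors and $\Sigma\subseteq E$,

$$
\|(\check x-\bar x,\check z-\bar z)\|_S\le\|(x-\bar x,z-\bar z)\|_S\le\delta.\tag{13}
$$

Thus $(\check x,\check z)$ is feasible in (3), and $x_i^-\le\nu_i$.

Now exclude the three exceptional cases. Suppose that both inequalities in (13) are equalities. The first gives $(x,z)=(\check x,\check z)$. By strict convexity, the second makes $(x,z)$ a vertex of $\Sigma$. Then $x=0$ or $z=0$, so $b=0$ or $c\in\operatorname{im}A^T$, which we have excluded. Hence $(\check x,\check z)$ is interior to $E$.

Since $e_i\notin\operatorname{im}A^T+\operatorname{span}\{c\}$, there is a vector $d$ with

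$$
Ad=0,\qquad c^Td=0,\qquad d_i=-1.\tag{14}
$$

It satisfies $\bar z^Td=0$. Hence $(\check x+td,\check z)$ is feasible in (3) for small $t>0$, and $x_i^-<\nu_i$. $\square$

The point $\check x$ also lies in $E_p$ and satisfies $c^T\check x\le c^T\bar x$. So $\nu_i$ dominates the primal bound of [6] and, for $S=I$, that of [1]. By symmetry, Proposition 4 has a counterpart for $z_i$, which identifies nonbasic variables.

We next compare the errors of the bounds.

**Proposition 5.** *Let $x_i$ be constant on $F^*$.*

*(a) Suppose either that $F^*$ is a single point and $S$ is arbitrary, or that $S=S_0$ and (6) holds. Then for sufficiently small $\tau$*

$$
0\le x_i^*-\lambda_i\le x_i^*-\nu_i=O(\tau\Delta).
$$

*When $S$ is a standard scaling, the right side is $O(\Delta^2)$.*

*(b) Suppose that $e_i\notin\operatorname{im}A^T+\operatorname{span}\{c\}$. There is $\alpha>0$ such that*

$$
x_i^*-x_i^-\ge\alpha\Delta
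$$

*for every $S$ and every strictly feasible pair with $\max_j\omega_j\le\Delta/2$ and $\Delta$ sufficiently small.*

**Proof.** (a) Condition (6) holds in both cases. Let $(x,z)\in\Omega_i$. Since $e_i-Te_i\in V_i$,

$$
x_i-x_i^*=(Te_i)_B^T(x-x^*)_B+(Te_i)_N^Tx_N .
$$

By Proposition 2(a), the first term is $O(\tau\,\bar z^T(x+x^*))=O(\tau\Delta)$. The second is $O(\|x_N\|)$, which is $O(\tau\Delta)$ by Proposition 2(b) and (6).

(b) We have $x_N^\circ=0$ and $z_B^\circ=0$, while $\bar z_B$ and $\bar x_N$ are $O(\Delta)$. Hence (5) gives

$$
\|(x^\circ-\bar x,z^\circ-\bar z)\|_S^2=\sum_js_j^2\omega_j^2+O(s_{\max}^2\Delta^4).
$$

Choose $h$ with $s_h=s_{\max}$. By (2),

$$
\delta^2-\sum_js_j^2\omega_j^2\ge s_h^2(\Delta-\omega_h)^2\ge s_{\max}^2\Delta^2/4 .
$$

Fix $d$ as in (14). We have $\|Gd\|=O(s_{\max})$ and $\|G(x^\circ-\bar x)\|=O(s_{\max}\Delta)$. So for $0<\alpha\le1$, replacing $x^\circ$ by $x^\circ+\alpha\Delta d$ increases the squared norm by $O(\alpha s_{\max}^2\Delta^2)$.

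For a sufficiently small fixed $\alpha$ and all small $\Delta$, the pair $(x^\circ+\alpha\Delta d,z^\circ)$ therefore lies in $E$. It satisfies the other constraints of (3), and its objective value is $x_i^*-\alpha\Delta$. $\square$

Under the conditions of part (b), no choice of scaling makes the bound of [6] second-order accurate. Proposition A2 shows that no valid rule has order greater than two in general. For a variable that is not constant on $F^*$, Proposition A3 gives a program on which the new criterion succeeds along the whole central path, while that of [6] fails there for every $S$.

We close with two remarks on cost. The formula of [6] can be evaluated from $P_{ii}$, whereas $\lambda_i$ and $\nu_i$ use the whole column $Pe_i$. With a Cholesky factor at hand, this requires one more triangular solve and one product with $A^T$. Also, the constant in Proposition 4(b) is large. The bound $\nu_i$ needs only one linear program with at most seven equations and already satisfies Proposition 5(a). It can, however, be strictly weaker than $\lambda_i$ (Proposition A4).

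## Appendix

**Proposition A1.** *Let $S=S_0$. Consider any construction of a solution-containing ellipsoid in the norm $\|\cdot\|_S$ that uses only $m$, $\bar x$, $\bar z$, $P\tilde e$ and the diagonal of $P$. There are a program with a unique optimal pair, and pairs in a wide neighborhood with $\Delta\to0$, for which its size is at least $(1/125-o(1))\Delta^2\delta$.*

**Proof.** Minimize $x_4+x_5$ subject to $x\ge0$ and

$$
x_1-x_4+x_5=1,\qquad x_2+x_4-x_5=1,\qquad x_3+x_4=1 .
$$

The unique optimal pair is $x^*=(1,1,1,0,0)$, $z^*=c$. For $0<\mu<1/2$ take the feasible pair

$$
\bar x=(1+\mu^2,\ 1-\mu^2,\ 1-\mu,\ \mu,\ \mu-\mu^2),\qquad \bar z=(\mu,\ \mu,\ \mu,\ 1+\mu,\ 1).
$$

As $\mu\to0$ we have $\omega_j\sim\mu$, $\Delta\sim5\mu$ and $\delta\sim5\sqrt\mu$. The vector $d=\mu(1-\mu)(0,0,-1,1,1)$ lies in $\ker A$, and

$$
\bar z-G^2d=(\mu,\ \mu,\ \mu+\mu^2,\ \mu+\mu^2,\ 0)\in\operatorname{im}A^T .
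$$

Hence $P\tilde e=Gd$.

Now let $A'=AR$, where $R=\operatorname{diag}(-1,-1,1,1,1)$, and put $b'=A'\bar x$, $c'=c$. The pair $(\bar x,\bar z)$ remains feasible. The new projector is $RPR$, which has the same diagonal as $P$. Both memberships above hold for $A'$, so $P\tilde e$ is also unchanged. The new optimal solution is $(1+2\mu^2,1-2\mu^2,1,0,0)$.

The ellipsoid must contain both optimal pairs. Its size is therefore at least $\mu^2G_{11}\sim\mu^{5/2}$. $\square$

In the remaining examples the pair is central and, unless stated otherwise, $S=I$. The scaling $S_0$ gives the same localizations. In this situation $Q=I-P$ and

$$
V_i=\operatorname{span}\{(I-T)\bar z,\ (I-T)e_i\},\qquad I-T=A^T(AG^{-2}A^T)^{-1}AG^{-2}.
$$

**Proposition A2.** *There is a program with $m=4$, $n=8$ and a unique optimal pair such that $x_1^*-\lambda_1\ge\Delta^2/(8+\Delta^2)$ along the central path.*

**Proof.** With blocks of length four, let $a=(1,1,-1,-1)^T$, $A=[I,\ aa^T]$, $b=e$ and $c=(0,e)$. Then $x^*=(e,0)$ and $z^*=c$. The central pairs are $\bar x=(e,\mu e)$, $\bar z=(\mu e,e)$, with $\Delta=8\mu$.

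Since $AG^{-2}A^T=\mu^{-2}I+4aa^T$, we obtain

$$
V_1=A^T\operatorname{span}\{e,\ e_1-\beta a\},\qquad \beta=\frac{4\mu^2}{1+16\mu^2}.
$$

Put $\xi=1/(1+8\mu^2)$ and $x=(\xi,0,3-\xi,1,0,0,0,0)$. The residual $Ax-b=(\xi-1,-1,2-\xi,0)$ is orthogonal to $e$. It is also orthogonal to $e_1-\beta a$, because $\xi-1=\beta(2\xi-4)$.

Finally, $\bar z^Tx+\bar x^Tz^*=8\mu$ and $x^Tz^*=0$. Thus $(x,z^*)\in K_1$, and $\lambda_1\le\xi=8/(8+\Delta^2)$. $\square$

**Proposition A3.** *For each $k\ge4$ there is a program with $n=2k+1$ in which the least optimal value of $x_1$ is $1/2$ and, along the whole central path,*

$$
\lambda_1=\frac{4k-6}{8k-9}\quad\text{for }S=I,\qquad x_1^-\le1-\frac{\sqrt{n-1}}2<0\quad\text{for every }S.
$$

**Proof.** Put $\beta=1/(2k-2)$ and

$$
r=e_1-e_{k+1}-\beta\sum_{j=2}^k(e_j-e_{k+j}).
$$

Minimize $x_n$ subject to $x\ge0$, $r^Tx=0$ and $x_j+x_{k+j}=2$ for $j\le k$. The optimal values of $x_1$ fill $[1/2,3/2]$, and $z^*=e_n$. The central pairs are $\bar x=(1,\dots,1,\mu)$, $\bar z=(\mu,\dots,\mu,1)$.

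For $S=I$, the matrix $T$ is the orthogonal projector onto $\ker A$. The rows of $A$ are orthogonal and $\|r\|^2=2+\beta$. Hence $V_1$ is spanned by $e-e_n$ and $(e_1+e_{k+1})/2+r/(2+\beta)$. The condition $x-\bar x\perp V_1$ becomes

$$
\sum_{j\le2k}x_j=2k,\qquad \Bigl(2+\frac\beta2\Bigr)x_1+\frac\beta2x_{k+1}+\beta\sum_{j=2}^k(x_{k+j}-x_j)=2+\beta .
$$

For $x\ge0$ this implies $2+\beta\le(2+\beta/2)x_1+\beta(2k-x_1)$, that is, $x_1\ge(4k-6)/(8k-9)$. Equality holds for a vector $x$ supported on $\{1,k+2\}$, and then $(x,z^*)\in K_1$.

Now let $S$ be arbitrary. Put $x^*=e-e_n$ and

$$
d=\tfrac12(e_{k+1}-e_1)+\sum_{j=2}^k(e_{k+j}-e_j).
$$

Then $Ad=0$, $\bar z^Td=0$ and $\|d\|^2\le n-1$. For $x=x^*+\sqrt{n-1}\,d$ we have

$$
\|(x-\bar x,z^*-\bar z)\|_S^2\le\mu^2\Bigl(\sum_js_j^2+(n-1)^2s_{\max}^2\Bigr)\le\delta^2 .
$$

So $(x,z^*)$ is feasible in (3), and $x_1=1-\sqrt{n-1}/2$. $\square$

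Here $\lambda_1<1/2$ does not depend on $\mu$. Thus no valid rule based on (4) with a standard scaling converges to the least optimal value of $x_1$. The constancy assumption in Proposition 5(a) therefore cannot be dropped.

**Proposition A4.** *There are a program and a central pair for which $\nu_1=0$ and $\lambda_1=3/2$.*

**Proof.** Let $n=15$ and $c=\bar x=\bar z=e$, with equations

$$
2x_1+x_2=3,\qquad 2x_3+x_4=3,\qquad x_5=\dots=x_{13}=1 .
$$

The optimal value is 12. The condition $x-\bar x\perp V_1$ reads

$$
2x_1+x_2=3,\qquad \tfrac35(2x_3+x_4)+x_5+\dots+x_{13}=\tfrac{54}5 .
$$

The point $x=3e_2+9e_3$ satisfies it and has $e^Tx=12$. Hence $(x,z^*)\in\Omega_1$ and $\nu_1=0$.

The vector $Pe_1\in U_1$ is a nonzero multiple of $e_1-2e_2$. So $z_1-2z_2=-1$ on $\Omega_1$, which forces $z_2>0$. On $K_1$, complementarity then gives $x_2=0$ and $x_1=3/2$. $\square$

## References

[1] I.C. Choi, D. Goldfarb, On solution-containing ellipsoids in linear programming, J. Optim. Theory Appl. 80 (1994) 161–173.

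[2] L. El Ghaoui, V. Viallon, T. Rabbani, Safe feature elimination for the LASSO and sparse supervised learning problems, arXiv:1009.4219, 2010.

[3] F. Facchinei, A. Fischer, C. Kanzow, On the identification of zero variables in an interior-point framework, SIAM J. Optim. 10 (2000) 1058–1078.

[4] J. Folberth, S. Becker, Safe feature elimination for non-negativity constrained convex optimization, arXiv:1907.10831, 2019.

[5] A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952) 263–265.

[6] I.S. Litvinchev, On improved Choi–Goldfarb solution-containing ellipsoids in linear programming, Oper. Res. Lett., 2000.

[7] I.S. Litvinchev, Ellipsoids containing optimal solutions of the linear programming problem, Comput. Math. Math. Phys. 40 (2000) 178–188.

[8] N. Megiddo, Linear programming in linear time when the dimension is fixed, J. ACM 31 (1984) 114–127.

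[9] S. Mehrotra, Y. Ye, Finding an interior point in the optimal face of linear programs, Math. Programming 62 (1993) 497–515.

[10] B. Monien, How to find long paths efficiently, Ann. Discrete Math. 25 (1985) 239–254.

[11] G.W. Stewart, On scaled projections and pseudoinverses, Linear Algebra Appl. 112 (1989) 189–193.

[12] R.A. Tapia, Y. Zhang, An optimal-basis identification technique for interior-point linear programming algorithms, Linear Algebra Appl. 152 (1991) 343–363.

[13] M.J. Todd, Improved bounds and containing ellipsoids in Karmarkar's linear programming algorithm, Math. Oper. Res. 13 (1988) 650–659.

[14] M.J. Todd, A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm, Oper. Res. 38 (1990) 1006–1018.

[15] J.F. Traub, G.W. Wasilkowski, H. Woźniakowski, Information-Based Complexity, Academic Press, 1988.

[16] S.A. Vavasis, Y. Ye, Identifying an optimal basis in linear programming, Ann. Oper. Res. 62 (1996) 565–572.

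[17] Y. Ye, Recovering optimal basic variables in Karmarkar's polynomial algorithm for linear programming, Math. Oper. Res. 15 (1990) 564–572.

[18] Y. Ye, O. Güler, R.A. Tapia, Y. Zhang, A quadratically convergent $O(\sqrt nL)$-iteration algorithm for linear programming, Math. Programming 59 (1993) 151–162.

[19] Y. Ye, M.J. Todd, Containing and shrinking ellipsoids in the path-following algorithm, Math. Programming 47 (1990) 1–9.

[20] P.H. Zipkin, Bounds for row-aggregation in linear programming, Oper. Res. 28 (1980) 903–916.
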